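# The almost sure price of data-driven smoothing at a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a regression function on $\mathbb R^d$ can be estimated at a fixed point, in the almost sure sense, when its smoothness is unknown. For a known Hölder exponent $\beta>0$, the best possible error is an explicit constant times $(\log\log n/n)^{\beta/(2\beta+d)}$. If $\beta$ is only known to lie in an arbitrary set $\Theta$, the best constant over all estimators is multiplied by exactly $(1+\dim_P\Theta)^{\beta/(2\beta+d)}$, where $\dim_P$ is packing dimension. More generally, we characterize all families of constants that one estimator can attain simultaneously, both almost surely and in probability. The upper bounds need only a conditional moment of order $p>2$. They rest on a selection rule which learns the size of the bias from larger bandwidths.

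*Keywords and phrases:* kernel estimation, data-driven bandwidth, adaptive estimation, law of the iterated logarithm, exact constants, packing dimension.

*AMS subject classifications:* 62G08, 62G20, 60F15.

## 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),\dots$ in $\mathbb R^d\times\mathbb R$ and the problem of estimating $m(t)=\mathbb E[Y|X=t]$ at a given point $t$. The classical estimators are built from the kernel sums
$$\hat\varphi_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}{h}\Big).$$
Along a deterministic bandwidth sequence, these sums obey a law of the iterated logarithm (LIL); see Hall [14] and Einmahl and Mason [11]. Since a good bandwidth depends on the unknown smoothness of $m$, it has to be chosen from the data. This motivated the uniform in bandwidth results of [12] and their pointwise counterpart, due to Dony and Einmahl [9]. Under a conditional moment assumption of order $p>2$, the latter gives
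$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_0}\frac{\sqrt{nh^d}\,|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)|}{\sqrt{\log\log n}}<\infty\quad\text{a.s.},\tag{1.1}$$
where $a_n^d=cn^{-1}(\log n)^{2/(p-2)}$. For the local uniform empirical process, Varron [23] showed that uniformity in $h$ enlarges the LIL bound by a factor of at most $\sqrt2$. A distributional counterpart of (1.1) is given in [3].

By (1.1), selecting the bandwidth from the data does not change the order of the random error. This leaves open the underlying statistical question. How small can the *total* error of a data-driven procedure be, almost surely, and how much is lost by not knowing the smoothness? LIL constants of particular estimators have been compared, for instance in [18], but we know of no published answer that takes all estimators into account.

For moment risks the answer is classical. Lepski [16] and Brown and Low [6] showed that adaptation at a point forces one to replace $n$ by $n/\log n$ in the minimax rate. The exact constants were found by Lepski and Spokoiny [17] and by Klemelä and Tsybakov [15]. In adaptive testing the loss is an iterated logarithm; see Spokoiny [21] and, for testing at a point, Armstrong [2]. These results do not settle the almost sure question. Thresholds of order $\sqrt{\log n}$ are too large for it. Moreover, minimax lower bounds use functions that change with $n$, whereas an almost sure statement concerns one fixed function, and this distinction can change the answer [7].

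The aim of this paper is to solve the almost sure problem for all $d$ and all $\beta>0$. We show that adaptation costs nothing in the rate, and that an unknown Hölder constant costs nothing at all. An unknown exponent $\beta\in\Theta$ costs exactly a factor $1+\dim_P\Theta$ in sample size. This factor is $1$ for the rational exponents and $2$ for an interval, and it takes every intermediate value.

## 2. Main results

Write $|\cdot|$ for the Euclidean norm. We impose the following conditions on the distribution of $(X,Y)$.

- **(D.i)** Near $t$, $X$ has a density $f_X$, which is continuous and positive at $t$.
- **(D.ii)** $\sigma^2(x)=\mathrm{Var}(Y|X=x)$ is continuous and positive at $t$.
- **(D.iii)** For some $p>2$, $\mathbb E[|Y-m(x)|^p\,|\,X=x]$ is bounded near $t$.

Put $\tau=\sigma^2(t)/f_X(t)$. A *Gaussian model* is a family $Y=m(X)+\sigma\xi$, with $\xi$ standard normal and independent of $X$, in which $\sigma>0$ and the law of $X$, satisfying (D.i), are fixed and known.

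Smoothness is measured by the pointwise Hölder constant
$$L_\beta(m)=\inf_P\ \limsup_{x\to t}\frac{|m(x)-P(x)|}{|x-t|^\beta},$$
where $P$ ranges over the polynomials with $P(t)=m(t)$. It is enough to take $P$ in $\Pi_\beta$, the space of polynomials of degree at most $\beta$. Set
$$\gamma=\frac{\beta}{2\beta+d},\qquad \psi_n(\beta)=\Big(\frac{\log\log n}{n}\Big)^{\gamma},\qquad C_\beta(L,\tau)=L^{1-2\gamma}\Big(\frac{2\tau}{J_\beta}\Big)^{\gamma},$$
where
$$J_\beta=\inf\Big\{\int_{\mathbb R^d}\big(|P(u)|-|u|^\beta\big)_+^2\,du:\ P\in\Pi_\beta,\ P(0)=1\Big\}.$$
For $\beta<2$ the infimum is attained at $P=1$, and $J_\beta$ is the volume of the unit ball times $2\beta^2/((\beta+d)(2\beta+d))$. For example, $C_1(L,\tau)=(3L\tau)^{1/3}$ when $d=1$.

We call $a:(0,\infty)\to[0,\infty]$ an *almost sure price function* if there is a single sequence of estimators $T_n$, based on the first $n$ observations, such that
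$$\limsup_{n\to\infty}\frac{|T_n-m(t)|}{\psi_n(\beta)}\le a(\beta)^\gamma\,C_\beta(L_\beta(m),\tau)\quad\text{a.s.}\tag{2.1}$$
for every $\beta$ with $a(\beta)<\infty$ and every distribution satisfying (D) and $L_\beta(m)<\infty$. Thus $a(\beta)$ is the factor by which the sample size must be increased to reach the accuracy $C_\beta\psi_n(\beta)$.

The upper box dimension of a nonempty bounded set $E\subset\mathbb R$ is $\limsup_{r\to0}\log N(E,r)/\log(1/r)$, where $N(E,r)$ is the largest size of an $r$-separated subset of $E$. The *packing dimension* $\dim_P\Theta$ is the infimum of all $s\ge0$ such that $\Theta$ can be covered by countably many bounded sets of upper box dimension at most $s$ (see [22]).

**Theorem 2.1 (The almost sure price of adaptation).** *A function $a$ is an almost sure price function if and only if $a\ge1$ and*
$$\dim_P\{\beta:a(\beta)\le1+s\}\le s\qquad\text{for all }s\ge0.$$
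*These conditions remain necessary if (2.1) is required only within one Gaussian model.*

In particular, $C_\beta$ is the optimal constant when $\beta$ is known. The next result shows that, apart possibly from even integers, it does not help to know the Hölder constant as well.

**Proposition 2.1.** *Fix a Gaussian model, $L>0$, and $\beta>0$ not an even integer. For any estimators $T_n$ and any $c<C_\beta(L,\tau)$, there is a function $m$ with $L_\beta(m)\le L$ for which $\limsup_n|T_n-m(t)|/\psi_n(\beta)\ge c$ a.s.*

Theorem 2.1 has the following consequences.

**Corollary 2.1.** *Let $\Theta\subset(0,\infty)$ be nonempty. The smallest number $A$ for which one sequence of estimators satisfies (2.1) with $a(\beta)=A$ for all $\beta\in\Theta$ is $A=1+\dim_P\Theta$.*

**Corollary 2.2.** *There are estimators with price $1$ on any prescribed countable set of exponents and price $2$ at all other $\beta>0$. For every almost sure price function, the set $\{\beta:a(\beta)<2\}$ is Lebesgue null and meagre.*

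The two terms in $1+\dim_P\Theta$ have different origins. Call $a$ a *price function in probability* if the definition above holds with (2.1) replaced by
$$\mathbb P\big\{|T_n-m(t)|>\big(a(\beta)^\gamma C_\beta(L_\beta(m),\tau)+\varepsilon\big)\psi_n(\beta)\big\}\to0\qquad\text{for all }\varepsilon>0.$$

**Theorem 2.2 (The price in probability).** *A function $a$ is a price function in probability if and only if $\dim_P\{\beta:a(\beta)\le s\}\le s$ for all $s\ge0$. Necessity again holds within each Gaussian model.*

So the term $1$ pays for uniformity in $n$, and the dimension pays for uniformity in the bandwidth. If $\Theta$ has positive dimension, no estimator avoids the iterated logarithm, even in probability.

The main difficulty in the upper bound is that a comparison of confidence intervals, as in [13, 16], pays for the random error twice: once for the noise and once for the width of the interval. We avoid this by estimating the size of the bias from much larger bandwidths, where it can be observed. This estimate is too small only at sample sizes where the normalized bias sets a record. Those sample sizes are nonrandom and so sparse that the noise along them is negligible, so that only the width has to be paid there.

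Section 3 collects the tools. The upper bounds are proved in Section 4 and the lower bounds in Section 5. From now on $t=0$, and $c,C$ denote positive constants that may change from line to line.

## 3. An extremal problem and other tools

The first two lemmas are a form of the duality between linear estimation and optimal recovery; see Sacks and Ylvisaker [20] and Donoho [8]. We include proofs because we need extremal functions of a special form.

A bounded, compactly supported function $K$ is a *kernel of order $q$* if $\int KP=P(0)$ for all $P\in\Pi_q$. It is a *step kernel* if it is also a finite rational linear combination of indicators of disjoint dyadic cubes of equal size. Put $\mu_\beta(K)=\int|K(u)||u|^\beta du$.

**Lemma 3.1.** *We have $0<J_\beta<\infty$, and the infimum defining $J_\beta$ is attained. Every kernel of order $\lfloor\beta\rfloor$ satisfies $\mu_\beta(K)+\sqrt{J_\beta}\,\|K\|_2\ge1$, and the infimum of the left side over step kernels of this order is $1$.*

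*Proof.* Let $g_P=\operatorname{sign}(P)(|P|-|u|^\beta)_+$. Taking $P=1$ shows that $J_\beta<\infty$. For $r\ge1$, the function $P\mapsto\int_{|u|\le r}g_P^2$ is continuously differentiable on $\{P\in\Pi_\beta:P(0)=1\}$, and it is coercive uniformly in $r$. It therefore has a minimizer $P_r$, with minimum $J^{(r)}\in(0,J_\beta]$, and the $P_r$ are bounded. If $P$ is a limit point as $r\to\infty$, Fatou's lemma gives $\int g_P^2\le\lim_rJ^{(r)}$. Hence $P$ attains $J_\beta$, and $J^{(r)}\uparrow J_\beta$. For any kernel of order $\lfloor\beta\rfloor$,
$$1=\int K(P-g_P)+\int Kg_P\le\mu_\beta(K)+\sqrt{J_\beta}\,\|K\|_2 .$$

By the first order condition, $g=g_{P_r}\mathbb 1_{\{|u|\le r\}}$ is orthogonal to every polynomial in $\Pi_\beta$ that vanishes at $0$. Thus $\int g=\int gP_r=J^{(r)}+\mu_\beta(g)$. It follows that $K=g/\int g$ is a kernel of order $\lfloor\beta\rfloor$ with $\mu_\beta(K)+\sqrt{J^{(r)}}\|K\|_2=1$. Letting $r\to\infty$ shows that the infimum over all kernels is $1$.

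Finally, approximate such a $K$ in $L_2$ by rational dyadic step functions with a common bounded support. Their moments are rational and converge to those of $K$. The errors can be removed using fixed rational dyadic step functions biorthogonal to the monomials in $\Pi_\beta$. These exist because no nonzero polynomial has integral zero over all dyadic cubes. $\square$

Replace each step kernel by the dilation $h^{-d}K(\cdot/h)$ that has $L_2$-norm one, and enumerate the resulting kernels as $K^{(1)},K^{(2)},\dots$. Let $B_\beta$ be the infimum of $\mu_\beta(K^{(k)})$ over those of order $\lfloor\beta\rfloor$. By Lemma 3.1, $\inf_h(B_\beta h^\beta+\sqrt{J_\beta}h^{-d/2})=1$. Hence $B_\beta>0$, and by scaling,
$$\min_{h>0}\big(LB_\beta h^\beta+wh^{-d/2}\big)=L^{1-2\gamma}(w^2/J_\beta)^\gamma,\qquad L,w>0.\tag{3.1}$$

**Lemma 3.2.** *For every $\varepsilon>0$ there are a polynomial $Q$ of degree less than $\beta$ with $Q(0)=1$, a number $\alpha\in[-1,1]$, and a continuous, compactly supported function $\phi$ such that*
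$$\phi=Q\text{ near }0,\qquad\big|\phi(u)-Q(u)-\alpha|u|^\beta\big|\le|u|^\beta\text{ for all }u,\qquad\|\phi\|_2^2\le J_\beta+\varepsilon .$$
*Moreover, $\alpha=0$ unless $\beta$ is an even integer.*

*Proof.* By convexity, we may average a minimizer $P$ over the orthogonal group, so that it becomes a polynomial in $|u|^2$. Write $P=Q+\alpha|u|^\beta$ with $\deg Q<\beta$, where $\alpha=0$ unless $\beta$ is an even integer.

Since $\int g_P^2<\infty$, we have $|\alpha|\le1$. If $|\alpha|<1$, then $g_P$ has compact support. If $|\alpha|=1$, then $|P|-|u|^\beta=\alpha Q$ for large $|u|$. This nonzero polynomial in $|u|^2$ must be eventually negative, so $g_P$ again has compact support.

Take $\phi=\chi g_P+(1-\chi)Q$, where $\chi:\mathbb R^d\to[0,1]$ is continuous, vanishes near $0$, and equals $1$ outside a sufficiently small ball. Then $\phi-P=\chi(g_P-P)-(1-\chi)\alpha|u|^\beta$, which is at most $|u|^\beta$ in absolute value. $\square$

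The next lemma is a version of the known relation between packing dimension and local dimensions of measures, which goes back to [22].

**Lemma 3.3.** *Let $s:(0,\infty)\to[0,\infty]$ satisfy $\dim_P\{s\le y\}\le y$ for all $y\ge0$. Then there is a probability measure $\nu$ on $(0,\infty)$ such that, whenever $s(\beta)<\infty$,*
$$\nu([\beta-r,\beta+r])\ge r^{s(\beta)+o(1)}\qquad\text{as }r\to0 .$$

*Proof.* For each pair of rationals $0\le y<y'$, write $\{s\le y\}$ as a countable union of bounded sets of upper box dimension less than $y'$. For each nonempty set $E$ obtained in this way, let $F_k$ be a maximal $2^{-k}$-separated subset, and put
$$\nu_E=\sum_{k\ge1}\frac1{k^2|F_k|}\sum_{x\in F_k}\delta_x .$$
For $\beta\in E$ and large $k$, we have $\nu_E([\beta-2^{-k},\beta+2^{-k}])\ge k^{-2}2^{-ky'}$. A normalized mixture of all the $\nu_E$, with positive weights, has the required property. $\square$

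**Lemma 3.4.** *Let $I_1,\dots,I_k$ be closed intervals, let $y_0\in\mathbb R$, and let $y_j$ be the point of $I_j$ nearest to $y_{j-1}$. If $|y_0-\theta|\le\rho$ and $\operatorname{dist}(\theta,I_j)\le\rho$ for all $j$, then $|y_k-\theta|\le\rho$.*

*Proof.* The point $y_j$ lies between $y_{j-1}$ and any point of $I_j\cap[\theta-\rho,\theta+\rho]$. Use induction. $\square$

We shall use two classical inequalities for independent centered variables $\zeta_i$.

**Fact 3.1** (von Bahr and Esseen [4]). *For $1\le q\le2$, $\mathbb E|\sum\zeta_i|^q\le2\sum\mathbb E|\zeta_i|^q$.*

**Fact 3.2** (Berry–Esseen inequality; see Chapter 5 of [19]). *If $\sum\mathbb E\zeta_i^2=1$ and $2<p\le3$, then $\sup_y|\mathbb P\{\sum\zeta_i\le y\}-\Phi(y)|\le C\sum\mathbb E|\zeta_i|^p$, where $\Phi$ is the standard normal distribution function.*

The last lemma is standard in minimax testing (compare [10]).

**Lemma 3.5.** *Fix $\vartheta<1$. Let $\Lambda_k=\exp(u_kW_k-u_k^2/2)$, $k\le M$, where the $W_k$ are independent standard normal and $u_k^2\le2\vartheta\log M$. Then $\mathbb E|M^{-1}\sum_k\Lambda_k-1|\to0$ as $M\to\infty$, uniformly in the $u_k$.*

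*Proof.* Choose $q\in(1,2]$ with $q\vartheta<1$. We have $\mathbb E|\Lambda_k-1|^q\le2\mathbb E\Lambda_k^q\le2M^{\vartheta q(q-1)}$. By Fact 3.1, $\mathbb E|M^{-1}\sum_k\Lambda_k-1|^q\le4M^{(q-1)(q\vartheta-1)}$. $\square$

## 4. Proof of the upper bounds

Let $\iota=1$ for Theorem 2.1 and $\iota=0$ for Theorem 2.2. Let $a$ satisfy the corresponding condition, and take $\nu$ from Lemma 3.3 with $s=a-\iota$. Throughout,
$$\ell=\log n,\qquad\lambda=\log\log n .$$

### 4.1. The estimator

We compute $T_n$ only for $n\in\mathcal N=\{\lfloor e^{j/\log j}\rfloor:j\ge3\}$ and keep it constant in between. The ratio of consecutive elements of $\mathcal N$ tends to one, so it suffices to consider $n\in\mathcal N$. An interval $[y,y+1]$ contains $O(\log y)$ of the numbers $\log n$, $n\in\mathcal N$. In particular,
$$\sum_{n\in\mathcal N}\ell^{-1}\lambda^{-3}<\infty.\tag{4.1}$$
For the finitely many $n$ for which the following definitions are void, put $T_n=0$.

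*Bandwidths and kernels.* For $b>0$ let $h_b=n^{-1/(2b+d)}$, so that $h_b^b=(nh_b^d)^{-1/2}$. Let $\mathcal K_n$ consist of those $K^{(k)}$, $k\le\lambda$, which are bounded by $\lambda$, vanish for $|u|>\lambda$, and have cubes of side at least $1/\lambda$. Let $\mathcal B_n$ be the set of integer multiples $b$ of $1/(\ell\lambda)$ in $[1/\lambda,\lambda]$ for which $\mathcal K_n$ contains a kernel of order $\lfloor b\rfloor$. Among these kernels, let $K_b$ minimize $\mu_b$.

Neighbouring points of $\mathcal B_n$ have bandwidth ratio at most $e^{2/\lambda}$. Let $\mathcal H_n$ be the set of all bandwidths used so far, that is, all $n'^{-1/(2b+d)}$ with $n'\in\mathcal N$, $n'\le n$ and $b\in\mathcal B_{n'}$.

*Linear estimators.* For a cube $\Gamma$ on which $K_b$ is nonzero, let $\hat P_{h\Gamma}\in\Pi_b$ be the least squares fit to the observations with $X_i\in h\Gamma$, $i\le n$. Set it to zero if it is not unique. Define
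$$S_b(h)=\sum_\Gamma\int_\Gamma K_b(u)\hat P_{h\Gamma}(hu)\,du=\sum_{i=1}^nw_iY_i,\qquad S_b=S_b(h_b).$$
The weights $w_i=w_i(b,h)$ depend only on the design.

*Intervals.* Let $\hat V_b=\sum_iw_i(b,h_b)^2(Y_i-S_b)^2$, and put
$$\pi_b=\int e^{-\ell|b-y|}\nu(dy),\qquad z_b=\sqrt{2\iota\lambda+2\log(1/\pi_b)},$$
$$v_b=(z_b+2\lambda^{1/4})\hat V_b^{1/2},\qquad I_b=[S_b-v_b,\,S_b+v_b].$$
The numbers $\pi_b$ and $z_b$ are defined for all $b>0$. Summing a geometric series gives $\sum_{b\in\mathcal B_n}\pi_b\le4\lambda$.

*Starting point.* Let $\mathcal H_{n,b}=\mathcal H_n\cap[\ell h_b,\,n^{1/\lambda}h_b]$. With the convention $\max\emptyset=0$, put
$$\Delta_b=\max_{h\in\mathcal H_{n,b}}(h_b/h)^b\,|S_b(h)-S_b| .$$
This extrapolates the bias seen at larger bandwidths down to $h_b$. Call $b$ *accepted* if $\Delta_b\le\frac d{2b}v_b$.

If $\iota=1$, let $\hat b$ be the largest point of $\mathcal B_n$ such that all grid points $b\le\hat b$ are accepted, or $\min\mathcal B_n$ if there is none. If $\iota=0$, let $\hat b=\max\mathcal B_n$.

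*Projections.* Start from $S_{\hat b}$ and project successively onto the intervals $I_b$, $b\le\hat b$, in decreasing order of $b$. The final value is $T_n$.

Each projection moves the current value towards some $S_b$ without passing it. Hence $T_n$ lies between two estimators $S_b$ with neighbouring indices. Up to linear interpolation, it is a kernel-type estimator with data-driven bandwidth and kernel.

### 4.2. Bias and random error

Fix $\beta$ with $a(\beta)<\infty$, a distribution satisfying (D), and $L>L_\beta(m)$. We may assume $p\le3$. Choose $P\in\Pi_\beta$ such that $R=m-P$ satisfies $|R(x)|\le L|x|^\beta$ near $0$. With $\xi_i=Y_i-m(X_i)$, write $S_b(h)-m(0)=D_b(h)+Z_b(h)$, where
$$D_b(h)=\sum_iw_im(X_i)-m(0),\qquad Z_b(h)=\sum_iw_i\xi_i .$$
Let $V_b(h)=\sum_iw_i^2\sigma^2(X_i)$. We omit the argument when $h=h_b$. The normalized bias is the nonrandom quantity
$$r(K,h)=h^{-\beta}\int K(u)R(hu)\,du .$$

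A sequence is *negligible* if it is $O(\ell^{-k})$ for every $k$. A pair $(b,h)\in\mathcal B_n\times\mathcal H_n$ is *admissible* if $b\le\beta+1$ and $h_b\le h\le n^{1/\lambda}h_b$. For large $n$ there are at most $\ell^4$ admissible pairs, and they satisfy $h\le n^{-c}$ and $nh^d\ge e^{c\ell/\lambda}$. Thus $h$ and $1/(nh^d)$ are negligible.

**Lemma 4.1.** *Almost surely, the following hold for large $n\in\mathcal N$, uniformly over admissible pairs.*

1. *$V_b(h)\sim\tau/(nh^d)$.*
2. *If $b<\beta$, then $|D_b(h)|\le Ch^b$. If $b\ge\beta$, then $D_b(h)=h^\beta(r(K_b,h)+o(1))$.*
3. *Given the design, $|Z_b(h)|>yV_b(h)^{1/2}$ has probability at most $e^{-y^2/2}+\epsilon_n$ for all $y>0$, where $\epsilon_n$ is negligible.*
4. *$|Z_b(h)|\le\lambda V_b(h)^{1/2}$ and $\hat V_b/V_b=1+O(1/\ell)$.*

*Proof.* Let $F$ be a nonrandom function, bounded by a fixed power of $\lambda$ and supported in $\{|u|\le\lambda\}$. The variable $(nh^df_X(0))^{-1}\sum_iF(X_i/h)$ has mean $\int F+o(\int|F|)$ and negligible variance. By Chebyshev's inequality, (4.1) and the Borel–Cantelli lemma,
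$$\frac1{nh^df_X(0)}\sum_iF(X_i/h)=\int F+o\Big(\int|F|\Big)+O(1/\ell)\quad\text{a.s.},\tag{4.2}$$
simultaneously for any collection of at most $\ell^C$ pairs $(F,h)$ at stage $n$.

For a cube $\Gamma$ of $K_b$, let $e=(e_1,e_2,\dots)$ be an orthonormal basis of $\Pi_b$ for the uniform distribution on $\Gamma$, with $e_1=1$. By affine invariance, it is bounded on $\Gamma$ by a constant depending only on $\beta$ and $d$. Applying (4.2) to $F=|\Gamma|^{-1}e_je_k\mathbb 1_\Gamma$ shows that the matrix
$$G=\frac1{nh^df_X(0)|\Gamma|}\sum_{X_i\in h\Gamma}e(X_i/h)e(X_i/h)^\top$$
tends uniformly to the identity. The average of $\hat P_{h\Gamma}(h\,\cdot)$ over $\Gamma$ is its coefficient of $e_1$. Hence, for $X_i\in h\Gamma$,
$$w_i=\frac{K_b(X_i/h)}{nh^df_X(0)}\big(G^{-1}e(X_i/h)\big)_1=(1+o(1))\frac{K_b(X_i/h)}{nh^df_X(0)} .\tag{4.3}$$
Also $\sum_iw_iQ(X_i)=Q(0)$ for $Q\in\Pi_b$, since least squares fits reproduce polynomials. Assertion 1 follows from (4.3) and (4.2) with $F=K_b^2$.

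Comparison with one fixed kernel of order $\lfloor\beta\rfloor+1$ gives $\mu_b(K_b)\le C$. If $b<\beta$, the truncation $P_b$ of $P$ to degree $\lfloor b\rfloor$ satisfies $|m-P_b|\le C|x|^b$ near $0$, uniformly in $b$. The first part of assertion 2 then follows with $F=|K_b||u|^b$. If $b\ge\beta$, then $D_b(h)=\sum_iw_iR(X_i)$, and $\|K_b\|_2=1$ gives
$$\mu_\beta(K_b)\le\mu_b(K_b)+C\sup_{|u|\le1}\big(|u|^\beta-|u|^b\big)\le C.\tag{4.4}$$
The second part follows with $F=K_bR(h\,\cdot)/h^\beta$ and $F=|K_b||u|^\beta$.

Now condition on the design. By (D.ii), (D.iii) and (4.3), the Lyapunov ratio
$$V_b(h)^{-p/2}\sum_i|w_i|^p\,\mathbb E[|\xi_i|^p|X_i]\le C\big(\lambda^2/(nh^d)\big)^{(p-2)/2}$$
is negligible. Fact 3.2 gives assertion 3. Taking $y=\lambda$ and using the Borel–Cantelli lemma gives the first part of assertion 4.

By Fact 3.1, the absolute moment of order $p/2$ of $V_b^{-1}\sum_iw_i^2\xi_i^2-1$ is negligible too. This variable is therefore $O(1/\ell)$ a.s., uniformly in $b$. Finally,
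$$\Big|\hat V_b^{1/2}-\Big(\sum_iw_i^2\xi_i^2\Big)^{1/2}\Big|\le CV_b^{1/2}\max_{w_i\ne0}|m(X_i)-S_b| .$$
The maximum is at most $C(\lambda h_b)^{\beta\wedge1}+|D_b|+|Z_b|$, which is negligible. $\square$

Let $\Omega_n$ be the event that $|Z_b|\le(z_b+\lambda^{1/4})V_b^{1/2}$ for all grid points $b\le\beta+1$. By assertion 3, the conditional probability of its complement is at most
$$\sum_be^{-z_b^2/2-\sqrt\lambda/2}+\ell^4\epsilon_n\le4\lambda\ell^{-\iota}e^{-\sqrt\lambda/2}+\ell^4\epsilon_n .$$
Thus $\mathbb P(\Omega_n)\to1$. If $\iota=1$, then by (4.1), $\Omega_n$ holds eventually a.s.

Since $z_b=O(\sqrt\ell)$ for $b\le\beta+1$, we have $v_b=(z_b+2\lambda^{1/4}+o(1))V_b^{1/2}$. Also $V_b^{1/2}\sim\sqrt\tau h_b^b$. Hence, on $\Omega_n$ and for large $n$,
$$\begin{aligned}&|S_b-m(0)|\le v_b&&\text{if }b<\beta,\\&|Z_b|\le v_b\ \text{ and }\ \operatorname{dist}(m(0),I_b)\le|D_b|&&\text{if }\beta\le b\le\beta+1.\end{aligned}\tag{4.5}$$

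### 4.3. Sufficiency in Theorem 2.1

Let $\iota=1$ and $z=z_\beta$. Since $\pi_\beta\ge e^{-1}\nu([\beta-1/\ell,\beta+1/\ell])$, the choice of $\nu$ gives
$$2\lambda\le z^2\le2(a(\beta)+o(1))\lambda .$$
Let $h_*$ minimize $LB_\beta h^\beta+z\sqrt{\tau/(nh^d)}$. Put $v_*=z\sqrt{\tau/(nh_*^d)}$ and $\kappa=d/(2\beta)$. By differentiation and (3.1),
$$LB_\beta h_*^\beta=\kappa v_*,\qquad(1+\kappa)v_*=\Big(\frac{z^2}{2\lambda}\Big)^\gamma C_\beta(L,\tau)\psi_n(\beta).\tag{4.6}$$
Fix $0<\varepsilon<1/2$. We shall show that, almost surely, for large $n\in\mathcal N$,
$$|T_n-m(0)|\le\rho_n:=\big((1+\kappa)(1-\varepsilon)^{-d/2}+2\varepsilon\big)v_* .\tag{4.7}$$
Letting $\varepsilon\downarrow0$ and $L\downarrow L_\beta(m)$ along sequences then proves (2.1).

Call $b\in\mathcal B_n$ *central* if $b\ge\beta$ and $h_b\le4h_*$. The ratio $h_*/h_\beta$ is of order $\lambda^{1/(2\beta+d)}$, so central points satisfy $b-\beta=O(\log\lambda/\ell)$. This has two consequences.

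First, $|\log\pi_b-\log\pi_\beta|\le\ell(b-\beta)=O(\log\lambda)$, so $z_b\sim z$. Second, $\lfloor b\rfloor=\lfloor\beta\rfloor$ for large $n$. Comparing $K_b$ with any fixed $K^{(k)}$ of this order and using (4.4), we get $\mu_\beta(K_b)\le B_\beta+o(1)$. Therefore, uniformly over central $b$ and admissible $(b,h)$,
$$v_b\sim(h_*/h_b)^{d/2}v_*,\qquad|r(K_b,h)|\le LB_\beta+o(1),\qquad|D_b|\le(\kappa+o(1))(h_b/h_*)^\beta v_* .\tag{4.8}$$
In particular $h_b^\beta=O(v_b)$.

Let $b^\circ$ be the largest grid point with $h_{b^\circ}\le(1-\varepsilon)h_*$. It is nonrandom, it is central for large $n$, and $h_{b^\circ}\sim(1-\varepsilon)h_*$.

**Step 1: $\hat b\ge b^\circ$ eventually.** For $b\le\beta+1$ and $h\in\mathcal H_{n,b}$, Lemma 4.1 gives
$$|Z_b(h)|\le2\lambda\ell^{-d/2}V_b^{1/2}=o(v_b).$$
If $b<\beta$, it follows from Lemma 4.1 and (4.5) that
$$\Delta_b\le Ch_b^b+o(v_b)+\ell^{-b}v_b .$$
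Here $h_b^b=o(v_b)$ and $\ell^{-b}=e^{-b\lambda}\le1/(b\lambda)$. Thus $b\Delta_b/v_b\to0$ uniformly, and all these $b$ are accepted.

For central $b$, we have $\ell^{-b}|S_b-m(0)|=o(v_b)$. Moreover, $(h_b/h)^{b-\beta}\to1$ uniformly over $h\in\mathcal H_{n,b}$, because $\log(h/h_b)\le\ell/\lambda$. Hence
$$\Delta_b=h_b^\beta\,\bar r_b+o(v_b),\qquad\text{where }\ \bar r_b=\max_{h\in\mathcal H_{n,b}}|r(K_b,h)| .\tag{4.9}$$
If also $b\le b^\circ$, then (4.6) and (4.8) give $\Delta_b/v_b\le\kappa(1-\varepsilon)^{\beta+d/2}+o(1)$. Since $d/(2b)\to\kappa$, these points are accepted as well.

**Step 2: records are rare.** Let $\delta=\varepsilon LB_\beta/(4^\beta\kappa)$, so that $\delta h_b^\beta\le\varepsilon v_*$ for central $b$. Call $n\in\mathcal N$ a *record time* if
$$|r(K_b,h_b)|>\bar r_b+\delta\qquad\text{for some central }b .$$
The set of record times is nonrandom. For each record time, choose one such $b$ and call $(K_b,h_b)$ its witness.

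Let $y$ be large, and consider the record times whose logarithms lie in the window $[y,\,y+y/(2\log y)]$. Suppose that two of them, $n<n'$, have witnesses $(K,h)$ and $(K,h')$ with the same kernel. Primes will refer to $n'$. By centrality,
$$\log(h/h')=\frac{\ell'-\ell}{2\beta+d}+O(\log\log y).$$
If $\ell'-\ell\ge2(2\beta+d)\log y$, this number lies between $\lambda'$ and $\ell'/\lambda'$. Since $h\in\mathcal H_{n'}$, we get $h\in\mathcal H_{n',b'}$, and therefore
$$|r(K,h')|>|r(K,h)|+\delta .$$
By (4.8), the values $|r(K,h)|$ at witnesses are bounded. So each kernel admits only $O(1)$ record times in the window that are pairwise separated in this way.

There are $O(\log y)$ possible kernels, and an interval of length $O(\log y)$ contains $O(\log^2y)$ of the numbers $\log n$, $n\in\mathcal N$. The window thus contains $O(\log^3y)$ record times. Consequently there are $O(\log^4y)$ record times with $\ell\in[y,2y]$.

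It follows that $\sum e^{-\sqrt\lambda/2}<\infty$, where the sum runs over the record times. By assertion 3 of Lemma 4.1 and the Borel–Cantelli lemma, almost surely,
$$|Z_{b^\circ}|\le\lambda^{1/4}V_{b^\circ}^{1/2}=o(v_*)\qquad\text{for all large record times.}\tag{4.10}$$

**Step 3: proof of (4.7) at record times.** By Step 1, the recursion passes through a point of $I_{b^\circ}$. By (4.8) and (4.10), the distance of this point from $m(0)$ is at most
$$v_{b^\circ}+|D_{b^\circ}|+|Z_{b^\circ}|\le\big((1-\varepsilon)^{-d/2}+\kappa+o(1)\big)v_*\le\rho_n .$$
Whether or not $n$ is a record time, (4.5) and (4.8) give
$$\operatorname{dist}(m(0),I_b)\le(\kappa+o(1))v_*\le\rho_n\qquad\text{for all }b\le b^\circ.\tag{4.11}$$
Lemma 3.4 now yields (4.7).

**Step 4: proof of (4.7) at other times.** Let $b^1$ be the largest central point not exceeding $\hat b$. Every grid point $b\in[b^\circ,b^1]$ is accepted. As $n$ is not a record time, Lemma 4.1 and (4.9) give, for these $b$,
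$$|D_b|\le h_b^\beta(\bar r_b+\delta+o(1))\le\kappa v_b+(\varepsilon+o(1))v_*\le\rho_n .$$
Together with (4.5) and (4.11), this shows that $\operatorname{dist}(m(0),I_b)\le\rho_n$ for all $b\le b^1$.

If $b^1=\hat b$, the recursion starts at $S_{b^1}$, and
$$|S_{b^1}-m(0)|\le|D_{b^1}|+v_{b^1}\le(1+\kappa)v_{b^1}+(\varepsilon+o(1))v_*\le\rho_n .$$
If $b^1<\hat b$, then $b^1$ is the largest central point. In that case $h_{b^1}\sim4h_*$ and $v_{b^1}\le(\frac12+o(1))v_*$. The recursion passes through a point of $I_{b^1}$, whose distance from $m(0)$ is at most
$$|D_{b^1}|+2v_{b^1}\le\big(1+\kappa/2+\varepsilon+o(1)\big)v_*\le\rho_n .$$
In both cases Lemma 3.4 gives (4.7). $\square$

### 4.4. Sufficiency in Theorem 2.2

Let $\iota=0$. Define $h_*$, $v_*$, $\rho_n$, $b^\circ$ and the central points as above, but with $z^2=2(a(\beta)+\varepsilon)\lambda$. For central $b$ and large $n$, we have $z_b+2\lambda^{1/4}\le z$. So (4.8) holds, with its first relation replaced by $v_b\le(1+o(1))(h_*/h_b)^{d/2}v_*$.

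Now $\hat b\ge b^\circ$ by definition. With probability tending to one, $\Omega_n$ holds and $|Z_{b^\circ}|\le\lambda^{1/4}V_{b^\circ}^{1/2}$. The argument of Step 3 then shows that $\mathbb P\{|T_n-m(0)|\le\rho_n\}\to1$. By (4.6), the assertion follows on taking $\varepsilon$ small and $L$ close to $L_\beta(m)$. $\square$

## 5. Proof of the lower bounds and the corollaries

Fix a Gaussian model, and let $\mathbb P_m$ be the law of the whole sample. We shall also allow the regression function to depend on the index $i$. By Pinsker's inequality, the laws of the first $n$ observations under $(m_i)$ and $(m_i')$ differ in total variation by at most
$$\sigma^{-1}\Big(\sum_{i\le n}\mathbb E(m_i-m_i')^2(X)\Big)^{1/2}.\tag{5.1}$$

### 5.1. Necessity in Theorems 2.1 and 2.2

Suppose that $T_n$ attains the price $a$ in this model, almost surely ($\iota=1$) or in probability ($\iota=0$). Both assertions follow if we prove, for every $A>0$, that
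$$\{a<A\}\ne\emptyset\quad\Longrightarrow\quad\iota+\dim_P\{a<A\}\le A.\tag{5.2}$$

**Step 1: from fixed functions to moving alternatives.** We use Baire's theorem as in the uniform boundedness principle. Fix $\beta$ with $a(\beta)<A$. Take $Q,\alpha,\phi$ from Lemma 3.2 with $a(\beta)\|\phi\|_2^2<AJ_\beta$. Define $h_{n,\beta}$ and $g_{n,\beta}$ by
$$nh_{n,\beta}^{2\beta+d}\|\phi\|_2^2=2A\tau\lambda,\qquad g_{n,\beta}(x)=h_{n,\beta}^\beta\,\phi(x/h_{n,\beta}).$$
Then $g_{n,\beta}(0)=H\psi_n(\beta)$, where $H=(2A\tau/\|\phi\|_2^2)^\gamma>a(\beta)^\gamma C_\beta(1,\tau)$. Choose $L>1$ and a rational $\eta>0$ with $a(\beta)^\gamma C_\beta(L,\tau)<H-2\eta$.

Let $\mathcal M$ be the set of continuous, compactly supported functions $m$ which agree near $0$ with a polynomial $Q_m$ of degree less than $\beta$ and satisfy
$$\sup_{x\ne0}\frac{|m(x)-Q_m(x)-\alpha|x|^\beta|}{|x|^\beta}<L.\tag{5.3}$$
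This set contains $0$. Let $\overline{\mathcal M}$ be its closure in the supremum norm. Along a convergent sequence in $\mathcal M$, the polynomials $Q_m$ are bounded on the unit ball by (5.3), so they have a convergent subsequence. Since $\alpha|x|^\beta$ is a polynomial, it follows that $L_\beta(m)\le L$ for all $m\in\overline{\mathcal M}$. Therefore the sets
$$F_N=\Big\{m\in\overline{\mathcal M}:\ \mathbb P_m\{|T_n-m(0)|\le(H-2\eta)\psi_n(\beta)\}\ge\tfrac12\ \text{ for all }n\ge N\Big\}$$
cover $\overline{\mathcal M}$. They are closed by (5.1). By Baire's theorem, some $F_N$ has nonempty interior in $\overline{\mathcal M}$.

We next choose an interior point from a countable family $\mathcal D$ that does not depend on $\beta$. Fix a continuous, compactly supported $\chi$ equal to $1$ on the unit ball. For each $k$, fix a countable dense set of continuous functions supported in $\{1/k\le|x|\le k\}$. Let $\mathcal D$ consist of all functions $\chi Q'+\zeta$, where $Q'$ is a polynomial with rational coefficients and $\zeta$ belongs to one of these sets.

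Any $m\in\mathcal M$ can be written as $\chi Q_m+\zeta$, with $\zeta$ continuous and supported in such an annulus. Then $m-Q_m=(\chi-1)Q_m+\zeta$. Hence (5.3) survives small perturbations of $\zeta$ within the annulus, and small perturbations of $Q_m$ within degree less than $\beta$. So $\mathcal D\cap\mathcal M$ is dense in $\overline{\mathcal M}$, and it contains an interior point $m_0$ of $F_N$.

For large $n$, the function $m_0+g_{n,\beta}$ belongs to $\mathcal M$, with polynomial $Q_{m_0}+h^\beta Q(\cdot/h)$, where $h=h_{n,\beta}$. Indeed, on a ball where $m_0=Q_{m_0}$, the ratio in (5.3) is at most $1$ by Lemma 3.2. Outside this ball, $g_{n,\beta}$ vanishes for large $n$, and $h^\beta Q(x/h)/|x|^\beta\to0$ uniformly because $\deg Q<\beta$.

Since $g_{n,\beta}\to0$ uniformly, $m_0+g_{n,\beta}\in F_N$ for large $n$. Put
$$G_{n,\beta}=\{|T_n-m_0(0)|>\eta\psi_n(\beta)\}.$$
After increasing $N$, we obtain
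$$\mathbb P_{m_0+g_{n,\beta}}(G_{n,\beta})\ge\tfrac12\qquad\text{for all }n\ge N.\tag{5.4}$$
On the other hand, $L_\beta(m_0)=0$. After increasing $N$ again, we therefore have
$$\mathbb P_{m_0}\Big(\bigcup_{n\ge N}G_{n,\beta}\Big)\le\tfrac14\quad\text{if }\iota=1,\qquad\sup_{n\ge N}\mathbb P_{m_0}(G_{n,\beta})\le\tfrac14\quad\text{if }\iota=0.\tag{5.5}$$
We may also assume that
$$1/N\le\beta\le N,\qquad|\phi|\le N\,\mathbb 1_{\{|u|\le N\}},\qquad\|\phi\|_2\ge1/N.\tag{5.6}$$

There are only countably many triples $(m_0,\eta,N)$. Hence $\{a<A\}$ is a countable union of sets $E$, on each of which (5.4)–(5.6) hold with one and the same triple.

**Step 2: counting the alternatives.** Let $E$ be one of these sets, assume it is nonempty, and let $D$ be its upper box dimension. To prove (5.2), it suffices to show that $\iota+D\le A$. Suppose instead that $A<\iota+D$.

Along a sequence of integers $k\to\infty$, there are $1/k$-separated sets $E_k\subset E$ of size $k^{D+o(1)}$. Put $n_j=k^j$. Let $j$ range over $k+1,\dots,2k$ if $\iota=1$, and let $j=k+1$ if $\iota=0$. The number of pairs $(j,\beta)$ with $\beta\in E_k$ is
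$$M=k^{\iota+D+o(1)},$$
and $\log\log n_j\sim\log k$ uniformly in $j$.

By (5.6),
$$\log h_{n_j,\beta}=-\frac{\log(n_j/\log\log n_j)}{2\beta+d}+O(1).$$
For fixed $j$, the bandwidths belonging to distinct points of $E_k$ thus differ by a factor of at least $ck^{2\theta}$, where $\theta=(2N+d)^{-2}$. So for large $k$ and fixed $j$, the annuli
$$U_{j,\beta}=\{k^{-\theta}h_{n_j,\beta}<|x|\le Nh_{n_j,\beta}\},\qquad\beta\in E_k,$$
are disjoint.

Let $\tilde{\mathbb P}_{j,\beta}$ be the law under which observation $i$ has regression function $m_0+g_{n_j,\beta}\mathbb 1_{U_{j,\beta}}$ if $n_{j-1}<i\le n_j$, and $m_0$ otherwise. By (5.1), on the first $n_j$ observations, its squared total variation distance from $\mathbb P_{m_0+g_{n_j,\beta}}$ is $O((k^{-1}+k^{-\theta d})\log k)=o(1)$.

Let $G=\bigcup_jG_{n_j,\max E_k}$. Since $\psi_n(\beta)$ decreases in $\beta$, the event $G$ contains every $G_{n_j,\beta}$ with $\beta\in E_k$. By (5.4) and (5.5),
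$$\frac1M\sum_{j,\beta}\tilde{\mathbb P}_{j,\beta}(G)\ge\frac12-o(1),\qquad\mathbb P_{m_0}(G)\le\frac14.\tag{5.7}$$

Given the design, the likelihood ratios $d\tilde{\mathbb P}_{j,\beta}/d\mathbb P_{m_0}$ involve disjoint sets of observations. They are therefore independent and of the form in Lemma 3.5, with
$$u_{j,\beta}^2=\sigma^{-2}\sum_{n_{j-1}<i\le n_j}\big(g_{n_j,\beta}^2\mathbb 1_{U_{j,\beta}}\big)(X_i).$$
Uniformly in $(j,\beta)$,
$$\mathbb Eu_{j,\beta}^2\le(2A+o(1))\log k,\qquad\mathrm{Var}(u_{j,\beta}^2)\le\sigma^{-2}\|g_{n_j,\beta}\|_\infty^2\,\mathbb Eu_{j,\beta}^2=O(e^{-ck}).$$
Choose $\vartheta$ with $A/(\iota+D)<\vartheta<1$. By Chebyshev's inequality, with probability tending to one, all the $u_{j,\beta}^2$ are at most $2\vartheta\log M$. Lemma 3.5 then shows that the total variation distance between $M^{-1}\sum\tilde{\mathbb P}_{j,\beta}$ and $\mathbb P_{m_0}$ tends to zero. This contradicts (5.7). $\square$

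### 5.2. Proof of Proposition 2.1

We superpose perturbations with random signs, as is customary for individual lower rates (see [1]). Take $0<A<1$, and take $\phi,Q$ from Lemma 3.2, where now $\alpha=0$. For $k\ge3$, let $n_k=(k!)^2$, and define $h_k$ and $g_k$ by
$$n_kL^2h_k^{2\beta+d}\|\phi\|_2^2=2A\tau\log\log n_k,\qquad g_k(x)=Lh_k^\beta\phi(x/h_k).$$
Then $h_{k+1}/h_k\to0$. For signs $\omega_k=\pm1$, put
$$m_\omega=\sum_k\omega_kg_k,\qquad Q_\omega=\sum_k\omega_kLh_k^\beta Q(\cdot/h_k).$$
The second series converges coefficientwise because $\deg Q<\beta$. We have
$$|m_\omega(x)-Q_\omega(x)|\le L|x|^\beta\sum_kF(x/h_k),\qquad F(u)=\frac{|\phi(u)-Q(u)|}{|u|^\beta}.$$
The function $F$ is at most $1$, vanishes on a ball $\{|u|<r_0\}$, and decays polynomially at infinity. The first term with $|x|/h_k\ge r_0$ is at most $1$, the earlier terms vanish, and the later ones sum to $o(1)$ as $x\to0$. Hence $L_\beta(m_\omega)\le L$.

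Let $\tilde{\mathbb P}_\omega$ be the law under which the observations with $n_{k-1}<i\le n_k$ have regression function $\sum_{l\le k}\omega_lg_l$, where $n_2=0$. Since $\mathbb Eg_l^2(X)=O(\log l/n_l)$,
$$\sum_kn_k\,\mathbb E\Big(\sum_{l>k}\omega_lg_l(X)\Big)^2\le C\sum_k\frac{\log k}{k^2}<\infty .$$
Given the design, $\tilde{\mathbb P}_\omega$ and $\mathbb P_{m_\omega}$ are thus a.s. Gaussian product measures that differ by a square summable shift. So they have the same null sets.

Now let the $\omega_k$ be independent fair signs, and draw the data from $\tilde{\mathbb P}_\omega$. Let $\mathcal F_k$ be generated by the signs up to index $k$ and the first $n_k$ observations. Put
$$G_k=\Big\{\omega_k\Big(T_{n_k}-\sum_{l<k}\omega_lg_l(0)\Big)\le0\Big\}\in\mathcal F_k .$$
Given $\mathcal F_{k-1}$ and the design, any guess of $\omega_k$ from the first $n_k$ observations is wrong with probability at least $\Phi(-u_k)$, where $u_k^2=\sigma^{-2}\sum_{n_{k-1}<i\le n_k}g_k^2(X_i)$. We have $\mathbb Eu_k^2\le(2A+o(1))\log k$, and $y\mapsto\Phi(-\sqrt y)$ is convex. Jensen's inequality gives
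$$\mathbb P(G_k|\mathcal F_{k-1})\ge k^{-A+o(1)}.$$
By Lévy's conditional Borel–Cantelli lemma, $G_k$ occurs infinitely often a.s. By Fubini's theorem, this holds $\tilde{\mathbb P}_\omega$-a.s., and hence $\mathbb P_{m_\omega}$-a.s., for some fixed $\omega$. On $G_k$,
$$|T_{n_k}-m_\omega(0)|\ge g_k(0)-\sum_{l>k}g_l(0)\sim L^{1-2\gamma}\Big(\frac{2A\tau}{\|\phi\|_2^2}\Big)^\gamma\psi_{n_k}(\beta).$$
It remains to take $A$ close to $1$ and $\|\phi\|_2^2$ close to $J_\beta$. $\square$

### 5.3. Proof of Corollaries 2.1 and 2.2

The function equal to $A$ on $\Theta$ and to $\infty$ elsewhere satisfies the conditions of Theorem 2.1 exactly when $A\ge1+\dim_P\Theta$. This proves Corollary 2.1.

The function equal to $1$ on a countable set and to $2$ elsewhere satisfies these conditions too. Finally, for any almost sure price function,
$$\{a<2\}=\bigcup_{k\ge1}\{a\le2-1/k\}.$$
By Theorem 2.1, this is a countable union of bounded sets of upper box dimension less than one. Each such set is Lebesgue null and nowhere dense, which proves Corollary 2.2. $\square$
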